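# FRÉCHET SUBGRADIENTS OF QUASICONVEX FUNCTIONS ALONG LINES AND THE NEED FOR VARIATIONAL QUASIMONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis and Garcia Ramos characterized continuous (semi-) strictly quasiconvex functions by a variational form of quasimonotonicity, in which subgradients are taken near a segment instead of on it. We determine when this relaxation is needed for the Fréchet subdifferential. Let $X$ be a Banach space of dimension at least two and $\omega$ a concave modulus of continuity. The Fréchet subdifferentials of all $\omega$-continuous semistrictly quasiconvex functions on $X$ are semistrictly quasimonotone in the standard sense if, and only if, $X$ is Asplund and $\omega(r)=O(r)$. Our main example is a strictly quasiconvex function on $\mathbb R^n$, $n\ge2$, with any prescribed non-Lipschitz modulus, which has no nonzero Fréchet subgradient on a prescribed set of zero two-dimensional Hausdorff measure. Such a set may contain a residual family of segments.

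## 1. Introduction

Semistrict and strict quasiconvexity are properties of the restrictions of a function to segments. The standard notions of semistrict and strict quasimonotonicity [13] are of the same kind: they ask for a suitable subgradient at a point of a given segment. For locally Lipschitz functions and the Clarke subdifferential, the two pairs of notions correspond to each other [7]. To treat continuous functions, Daniilidis and Garcia Ramos [6] introduced variational definitions, which only ask for subgradients at points converging to the segment.

The results of [6] are stated for the Clarke–Rockafellar subdifferential. Their main tool is the approximate mean value theorem, and they carry over to the Fréchet subdifferential in Asplund spaces. We ask whether, for this smaller subdifferential, the subgradients can be brought back onto the segment. For general Lipschitz functions they cannot, since $(u,s)\mapsto s-|u|$ has no Fréchet subgradient on the line $u=0$. That function, however, is not quasiconvex.

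For quasiconvex functions we obtain the following answer.

- For Lipschitz quasiconvex functions an exact mean value inequality holds with Fréchet subgradients in every Asplund space, and in no other Banach space.
- Under any weaker concave modulus of continuity the standard notions fail, already in the plane. A strictly quasiconvex function can be deprived of nonzero Fréchet subgradients on any prescribed planar null set.
- This failure cannot be made larger in measure. For a continuous (semi-) strictly quasiconvex function on $\mathbb R^n$, the corresponding standard condition holds on almost every line of each direction.

Thus, for the Fréchet subdifferential, the standard definitions cannot replace those of [6] in any class defined by a non-Lipschitz modulus. We make no such claim for the Clarke–Rockafellar subdifferential.

Section 2 contains the definitions, the results we quote, and the Fréchet version of the theorems of [6]. In Section 3 we prove the positive results (Theorems 5 and 6), construct the examples (Theorems 8 and 11), and deduce the sharp statements (Corollaries 12 and 13).

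## 2. Notation and basic definitions

Let $X$ be a Banach space with dual $X^*$. We write $[x,y]$ and $]x,y[$ for closed and open segments, and $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. As $r\searrow0$, either $\omega(r)=O(r)$ or $\omega(r)/r\to\infty$. A function $f:X\to\mathbb R$ is *$\omega$-continuous* if, for some $C$, we have $|f(x)-f(y)|\le C\omega(\|x-y\|)$ whenever $\|x-y\|\le1$.

The *Fréchet subdifferential* of $f$ is
$$\partial_Ff(x)=\{x^*\in X^*:\ f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)\}.$$
The reverse inequality, with $+o(\|h\|)$, defines Fréchet supergradients.

The function $f$ is called:

- *quasiconvex*, if $f(z)\le\max\{f(x),f(y)\}$ for all $x\ne y$ and $z\in\,]x,y[$;
- *semistrictly quasiconvex*, if this inequality holds strictly whenever $f(x)\neq f(y)$;
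- *strictly quasiconvex*, if it always holds strictly.

A quasiconvex function is strictly quasiconvex exactly when it is constant on no nontrivial segment. A continuous function is semistrictly quasiconvex exactly when it is quasiconvex and all its local minimizers are global (see [6, Proposition 4]). For quasiconvex $f$ we have
$$x^*\in\partial_Ff(x),\quad\langle x^*,y-x\rangle>0\quad\Longrightarrow\quad f(x)<f(y),\tag{1}$$
because $f$ then exceeds $f(x)$ somewhere on $]x,y[$.

An operator $T:X\rightrightarrows X^*$ is *quasimonotone* if $\langle x_1^*,x_2-x_1\rangle>0$ implies $\langle x_2^*,x_2-x_1\rangle\ge0$ whenever $x_i^*\in T(x_i)$. A quasimonotone operator is called:

- *semistrictly quasimonotone*, if for all $x_1,x_2$ and $x_1^*\in T(x_1)$,
$$\langle x_1^*,x_2-x_1\rangle>0\ \Longrightarrow\ \exists z\in\,\left]\tfrac{x_1+x_2}2,x_2\right[,\ \exists z^*\in T(z):\ \langle z^*,x_2-x_1\rangle>0;\tag{2}$$
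- *strictly quasimonotone*, if for all $x_1\ne x_2$,
$$\exists z\in\,]x_1,x_2[,\ \exists z^*\in T(z):\ \langle z^*,x_2-x_1\rangle\ne0.\tag{3}$$

Following [6], let $D_T(x,y)$ be the set of points of $]x,y[$ that are limits of points $z_k$ admitting $z_k^*\in T(z_k)$ with $\langle z_k^*,y-z_k\rangle>0$. *Variational semistrict quasimonotonicity* is obtained by replacing the conclusion of (2) with $D_T(\frac{x_1+x_2}2,x_2)\neq\emptyset$. *Variational strict quasimonotonicity* is obtained by replacing (3) with the existence of $z\in\,]x_1,x_2[$ and $i\in\{1,2\}$ such that $D_T(z',x_i)\ne\emptyset$ for all $z'$ near $z$.

Recall that $X$ is *Asplund* if its separable subspaces have separable duals. We use the following known facts.

**Theorem 1.** *(a) $X$ is Asplund if, and only if, every nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter* [8, Section I.5].

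*Suppose now that $X$ is Asplund and $f:X\to\mathbb R$ is continuous.*

*(b) A map from an interval into the nonempty subsets of a closed ball of $X^*$, whose graph is closed when $X^*$ carries the weak\* topology, has a selection of the first Baire class for the norm* ([12]; see also [8, Section I.4]).

*(c) If $f(x)<f(y)$, there are $z_k\to z\in[x,y[$ and $z_k^*\in\partial_Ff(z_k)$ with $\langle z_k^*,y-z_k\rangle>0$* [14, Theorem 3.49].

*(d) $f$ is quasiconvex if, and only if, $\partial_Ff$ is quasimonotone* (see [4, Theorem 2.2]).

The next statement is the Fréchet version of [6, Theorems 5 and 7]. The arguments are those of [6].

**Proposition 2.** *A continuous function $f$ on an Asplund space is (semi-) strictly quasiconvex if, and only if, $T=\partial_Ff$ is variationally (semi-) strictly quasimonotone.*

**Proof** By Theorem 1(d) we may assume that $f$ is quasiconvex. Applying Theorem 1(c) after moving $x$ slightly towards $y$, we see that $f(x)<f(y)$ implies $D_T(x,y)\ne\emptyset$. Together with (1) and continuity, this proves both necessity assertions.

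Suppose $f$ is not semistrictly quasiconvex. Then it has a local minimizer $y_0$, and $f<f(y_0)$ on some ball. Near $y_0$, the function is constant on the convex hull of $y_0$ and this ball. Hence $f$ is constant near some point $y$ with $f(y)>\inf f$. Theorem 1(c) gives $w$ and $w^*\in T(w)$ with $\langle w^*,y-w\rangle>0$. The variational semistrict condition would produce such a pair with $\|w-y\|$ halved, hence such pairs arbitrarily close to $y$. This is impossible.

Finally, suppose $f=a$ on a nontrivial segment $[x_1,x_2]$, and let $z,i$ be given by the variational strict condition. By (1), the segment $]z',x_i[$ meets the closure of $S=\{f<a\}$ for all $z'$ near $z$. Choose $p\ne0$ and $\beta$ with $p<\beta$ on $S$ and $p\ge\beta$ on $[x_1,x_2]$. Any such $z'$ with $\langle p,z'\rangle>\beta$ gives a contradiction. $\square$

Besides [6] and [7], the closest earlier results are the partial characterization of continuous functions in [11] and the characterization by normal cones to sublevel sets in [2], which builds on [3]. Approximate mean value theorems, such as those of [1], do not place the subgradients on the segment. Differentiability theorems for quasiconvex functions (see [5], [15]) concern almost every point of the space. They do not apply to a prescribed line, and the derivatives they provide may vanish.

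## 3. Main results

**Definition 3.** A line $\ell\subset X$ is *regular* for $f$ if, for all $x,y\in\ell$ with $f(x)<f(y)$, there are $z\in\,]x,y[$ and $z^*\in\partial_Ff(z)$ with $\langle z^*,y-x\rangle>0$.

**Lemma 4.** *Let $f$ be quasiconvex, $\ell$ a regular line and $T=\partial_Ff$. Then $f|_\ell$ is semistrictly (respectively, strictly) quasiconvex if, and only if, (2) (respectively, (3)) holds for all distinct $x_1,x_2\in\ell$.*

**Proof** If $f|_\ell$ is semistrictly quasiconvex, the premise of (2) and (1) give $f(\frac{x_1+x_2}2)<f(x_2)$. Regularity then yields (2).

Otherwise, there are $x,y\in\ell$ and $z\in\,]x,y[$ such that $f(x)<f(y)$ and $f$ is constant on $[z,y]$. Regularity, followed by repeated use of (2), would give $w\in\,]z,y[$ and $w^*\in T(w)$ with $\langle w^*,y-x\rangle>0$. This contradicts (1).

For the strict case, regularity and (1) show that (3) holds exactly when $f$ is nonconstant on $[x_1,x_2]$. $\square$

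We begin with the positive results. The first uses normals to sublevel sets, as in [2] and [3].

**Theorem 5.** *Let $X$ be Asplund and $f:X\to\mathbb R$ continuous.*

*(i) Suppose $f$ is quasiconvex and $f(x)<f(y)$. Set $d=y-x$ and $\varphi(t)=f(x+td)$. For almost every $t\in\,]0,1[$ with $\varphi(t)>f(x)$ there is $z^*\in\partial_Ff(x+td)$ with $\langle z^*,d\rangle=\varphi'(t)$.*

*(ii) If in addition $\varphi$ is absolutely continuous on $[0,1]$, then $\langle z^*,y-x\rangle\ge f(y)-f(x)$ for some $z\in\,]x,y[$ and $z^*\in\partial_Ff(z)$.*

*(iii) Suppose $f$ is absolutely continuous on segments, for instance locally Lipschitz. Then $f$ is (semi-) strictly quasiconvex if, and only if, $\partial_Ff$ is (semi-) strictly quasimonotone.*

**Proof** (i) Fix $t_0\in\,]0,1[$ with $\varphi(t_0)>f(x)$, and $\rho>0$ with $f<\varphi(t_0)$ on $B(x,\rho)$. By quasiconvexity $\varphi$ is nondecreasing on $[t_0,1]$. For $t$ in this interval put
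$$H(t)=\{p\in X^*:\ \langle p,d\rangle=1,\ \ \langle p,w-x\rangle\le t\text{ whenever }f(w)<\varphi(t)\}.$$
Separating $x+td$ from the open convex set $\{f<\varphi(t)\}$, which contains $x$, shows that $H(t)\ne\emptyset$. The elements of $H(t)$ have norm at most $1/\rho$. The graph of $H$ is closed because $\varphi$ is continuous.

By Theorem 1(b), $H$ has a norm Borel selection $p(\cdot)$ with separable range. By the theorems of Lusin and Lebesgue, almost every $t\in\,]t_0,1[$ has two properties: $\varphi'(t)$ exists and is finite, and for each $\varepsilon>0$ the set $\{\sigma:\|p(\sigma)-p(t)\|\le\varepsilon\}$ has density one at $t$.

Fix such a $t$ and $\varepsilon>0$. For all sufficiently small $h\neq0$ we can find $\sigma$ with $\|p(\sigma)-p(t)\|\le\varepsilon$ and
$$\langle p(t),h\rangle-3\varepsilon\|h\|\le\sigma-t\le\langle p(t),h\rangle-2\varepsilon\|h\|.$$
Then $\langle p(\sigma),td+h\rangle\ge t+\langle p(t),h\rangle-\varepsilon\|h\|>\sigma$. By the definition of $H(\sigma)$,
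$$f(x+td+h)\ge\varphi(\sigma)\ge\varphi(t)+\varphi'(t)\big(\langle p(t),h\rangle-3\varepsilon\|h\|\big)-o(\|h\|).$$
As $\varepsilon$ is arbitrary, $\varphi'(t)p(t)\in\partial_Ff(x+td)$. Letting $t_0$ range over a countable set proves (i).

(ii) The set $\{t\in[0,1]:\varphi(t)>f(x)\}$ is an interval over which $\varphi'$ has integral $f(y)-f(x)$. Hence $\varphi'\ge f(y)-f(x)$ on a subset of positive measure, and (i) applies.

(iii) Either property implies that $f$ is quasiconvex and $\partial_Ff$ is quasimonotone. By (ii) all lines are then regular, and Lemma 4 applies. $\square$

In finite dimensions, continuity alone suffices for almost all lines.

**Theorem 6.** *Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be continuous and quasiconvex. In each direction, almost every line is regular for $f$.*

**Proof** Write points as $(u,s)\in\mathbb R^{n-1}\times\mathbb R$, the given direction being vertical. Fix rationals $\alpha<\beta$ and a polynomial $\pi$ with rational coefficients such that $\pi'>0$ on $[\alpha,\beta]$. Set
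$$m(u)=\min_{\alpha\le s\le\beta}\big(f(u,s)-\pi(s)\big).$$
Let $U$ be the open set of those $u$ for which neither endpoint is a minimizer and $f(u,s_0)<f(u,\alpha)$ for some $s_0<\alpha$.

We claim that $m$ is locally Lipschitz on $U$. Given $u_0\in U$, choose $s_0<\alpha$, $c$ and $\rho>0$ such that, whenever $|u-u_0|\le2\rho$, we have $f(u,s_0)<c<f(u,\alpha)$ and all minimizers exceed $\alpha+\rho$. Let $|u-u_0|\le\rho$ and let $s$ be a minimizer for $u$. By quasiconvexity, $f(u,s)>c$. If $\lambda=|u'-u|/\rho\in\,]0,1]$, the point $(u',s-\lambda(s-s_0))$ lies between $(u,s)$ and $(u+(u'-u)/\lambda,\,s_0)$. The value of $f$ there is therefore at most $f(u,s)$. When $\lambda(\beta-s_0)\le\rho$, this gives
$$m(u')\le m(u)+\frac{\beta-s_0}{\rho}\,\max_{[\alpha,\beta]}\pi'\cdot|u'-u|,$$
which proves the claim.

Suppose $m$ is differentiable at $u\in U$ and $s$ is a minimizer for $u$. We have $f(u',s')\ge m(u')+\pi(s')$ near $(u,s)$, with equality at $(u,s)$. Thus
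$$(\nabla m(u),\pi'(s))\in\partial_Ff(u,s).\tag{4}$$
Discard the points of nondifferentiability of $m$ in $U$, for all choices of $(\alpha,\beta,\pi)$. By Rademacher's theorem they form a null set.

Let $u$ be a remaining point, and suppose $s_1<s_2$ and $f(u,s_1)<f(u,s_2)$. Choose rationals $\alpha<\gamma<\beta$ in $]s_1,s_2[$ with $f(u,s_1)<f(u,\alpha)<f(u,\gamma)<f(u,\beta)$. Then choose $\pi$ as above with
$$\pi(\gamma)-\pi(\alpha)>f(u,\gamma)-f(u,\alpha),\qquad\pi(\beta)-\pi(\gamma)<f(u,\beta)-f(u,\gamma).$$
For these data $u\in U$, and (4) is the required subgradient. The case $s_1>s_2$ is symmetric. $\square$

Both examples will be built from their level sets. For a nonzero Banach space $Z$ we set $\kappa(u)=(1+\|u\|^2)^{1/2}$, $u\in Z$.

**Lemma 7.** *Let $Y:Z\times\mathbb R\to\mathbb R$ be continuous. Assume that each $Y(\cdot,t)$ is concave and $L$-Lipschitz, with $L>0$, and that each $Y(u,\cdot)$ is an increasing bijection of $\mathbb R$. Define $F$ by $Y(u,F(u,s))=s$.*

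*(i) $F$ is continuous and semistrictly quasiconvex. It is strictly quasiconvex if each $Y(\cdot,t)$ is strictly concave.*

*(ii) If $0\ne(a,b)\in\partial_FF(u,s)$, then $b>0$ and $(-a/b,1/b)$ is a Fréchet supergradient of $Y$ at $(u,F(u,s))$.*

**Proof** (i) We have $\{F\le t\}=\{s\le Y(u,t)\}$ and $\{F<t\}=\{s<Y(u,t)\}$. Hence $F$ is continuous and quasiconvex. It is strictly increasing in $s$, so it has no local minimizers. Under strict concavity no level set contains a nontrivial segment.

(ii) Put $t=F(u,s)$. Since $F(u+v,s-L\|v\|)\le t$ for all $v$, we get $\|a\|\le Lb$, so $b>0$. Fix $\varepsilon>0$ and set $\eta=(\tau-\langle a,v\rangle)/b+\varepsilon(\|v\|+|\tau|)$. For small $(v,\tau)\ne0$ the subgradient inequality gives $F(u+v,s+\eta)>t+\tau$, that is, $Y(u+v,t+\tau)<s+\eta$. $\square$

The first example shows that Theorem 5 fails in every space that is not Asplund. It uses the familiar dyadic splitting of a subset of the dual (cf. [16]).

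**Theorem 8.** *If $X$ is not Asplund, there are a Lipschitz semistrictly quasiconvex function $f:X\to\mathbb R$ and a line on which $f$ is affine and nonconstant and $\partial_Ff$ is everywhere empty. If the norm of $X$ is strictly convex, $f$ can be taken strictly quasiconvex.*

**Proof** Write $X=Z\times\mathbb R$, where the closed hyperplane $Z$ is not Asplund. By Theorem 1(a) there are $\varepsilon>0$ and a nonempty subset $A$ of the unit ball of $Z^*$ all of whose nonempty relatively weak\* open subsets have diameter greater than $3\varepsilon$.

We attach such a subset $A_I$ to each half-open dyadic interval $I\subset[0,1[$, starting from $A_{[0,1[}=A$. Given $A_I$, choose a unit vector $v_I$ and a number $c_I$ such that the sets
$$\{p\in A_I:\langle p,v_I\rangle<c_I-\varepsilon\},\qquad\{p\in A_I:\langle p,v_I\rangle>c_I+\varepsilon\}$$
are nonempty, and attach them to the two halves of $I$. For $\sigma\in[0,1[$ pick $\nu(\sigma)$ in the intersection of the weak\* closures of the sets $A_I$ with $\sigma\in I$. Extend $\nu$ periodically. For every $a\in Z^*$ and every dyadic interval $I$ of length at most one, there are then a half $J$ of $I$ and a unit vector $v$ with
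$$\langle\nu(\sigma)-a,v\rangle\ge\varepsilon\quad\text{for all }\sigma\in J.\tag{5}$$

Let $f$ be the function associated by Lemma 7 with
$$Y(u,t)=2t-\kappa(u)+\inf_{\sigma\in\mathbb R}\big(\langle\nu(\sigma),u\rangle+|t-\sigma|\big).$$
Since $Y$ is $2$-Lipschitz in $u$ and has slopes in $[1,3]$ in $t$, the function $f$ is Lipschitz. It has the stated convexity properties, and $f(0,s)=(s+1)/2$.

If $\partial_Ff(0,s)\ne\emptyset$, then by Lemma 7(ii) $Y$ has a supergradient at some point $(0,t)$. It is necessarily of the form $(a,2)$. Take a dyadic interval $I\ni t$ of length $4\rho$, and $J,v$ as in (5). Let $t'$ be the midpoint of $J$, and put $\eta=(1+\|a\|+\varepsilon)^{-1}$ and $u=\eta\rho v$. Then
$$\langle\nu(\sigma)-a,u\rangle+|t'-\sigma|\ge\varepsilon\eta\rho\quad\text{for all }\sigma.$$
Indeed, for $\sigma\in J$ this follows from (5), and otherwise from $|t'-\sigma|\ge\rho$. Consequently
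$$Y(u,t')-Y(0,t)-\langle a,u\rangle-2(t'-t)\ge\varepsilon\eta\rho-\rho^2,$$
while $\|u\|+|t'-t|\le5\rho$. Letting $\rho\to0$ gives a contradiction. $\square$

We turn to the main example. We first build a function whose nonzero subgradients are confined to countably many smooth creases, which cut across the level sets. A bi-Lipschitz change of the values then removes the subgradients from a prescribed small part of the creases. That change of values comes from a classical construction (cf. Zahorski [17]).

**Lemma 9.** *For every null set $S\subset\mathbb R$ there is $g:\mathbb R\to\mathbb R$, with $g(0)=0$ and all difference quotients in $[1,2]$, whose upper left Dini derivative is $2$ and whose lower right Dini derivative is $1$ at each point of $S$. In particular, $\partial_Fg$ is empty on $S$.*

**Proof** By outer regularity, choose open sets $G_1\supset G_2\supset\dots\supset S$ such that $G_k$ has measure at most $2^{-k}$ and
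$$\int_{G_{k+1}}\frac{d\sigma}{\operatorname{dist}(\sigma,\mathbb R\setminus G_k)}\le2^{-k}.$$
Let $t\in S$, and let $]\alpha,\beta[$ be its component in $G_k$. Then $G_{k+1}$ occupies a proportion at most $2^{-k}$ of each of $]\alpha,t[$ and $]t,\beta[$. Thus $g(t)=\int_0^t(1+\mathbf 1_A)$, with $A=\bigcup_k(G_{2k}\setminus G_{2k+1})$, has the required properties. $\square$

The next lemma is the inductive step. The variables are $(u,t)\in\mathbb R^{n-1}\times\mathbb R$, with $n\ge2$ and the Euclidean norm.

**Lemma 10.** *Let $Y:\mathbb R^n\to\mathbb R$ be continuous and nondecreasing in $t$, and of class $C^\infty$ with $\partial_tY>0$ on an open set $\Omega$. Let $e\ge0$ be continuous with $\{e>0\}=\Omega$, and let $\gamma,M>0$. There are a continuous function $\tilde Y$ on $\mathbb R^n$ and an open set $\tilde\Omega\subset\Omega$, on which $\tilde Y$ is $C^\infty$, with the following properties.*

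*(a) $|\tilde Y-Y|\le e$, the function $\tilde Y-Y-\gamma\kappa$ is concave in $u$, and $\tilde Y-Y/2$ is nondecreasing in $t$.*

*(b) At each point of $\tilde\Omega$, either $\partial_t\tilde Y=\frac12\partial_tY$ or $\partial_t\tilde Y\ge M$.*

*(c) The set $\Omega\setminus\tilde\Omega$ is a countable union of sets of two kinds.*

- *A "floor" is contained in a hyperplane $t=\mathrm{const}$. At its points the one-sided $t$-derivatives exist and satisfy $0<\partial_t^-\tilde Y\le\partial_t^+\tilde Y<\infty$.*
- *A "roof" is a graph $\{(u,\tau(u)):u\in V\}$ over an open set $V$. The functions $\tau$ and $u\mapsto\tilde Y(u,\tau(u))$ are $C^\infty$, and $\tau$ has at most countably many critical points.*

**Proof** We remove half of the growth of $Y$ in $t$ and put it back inside thin lenses.

Let $(\chi_i)_{i\ge1}$ be a smooth locally finite partition of unity on $\Omega$ with compact supports $K_i$. Choose $r_i>0$ so that the sets $K_i'=K_i+\{0\}\times[-r_i,r_i]$ form a locally finite family in $\Omega$. Take a smooth $\beta\ge0$ supported in $[0,2]$ with $\sum_{l\in\mathbb Z}\beta(\cdot-l)=1$. Let $h_i\in\,]0,r_i/2]$, to be fixed below. For $j=(i,l)$ put
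$$\psi_j(u,t)=\tfrac12\chi_i(u,t)\,\partial_tY(u,t)\,\beta(t/h_i-l),\qquad\phi_j(u)=\int_{\mathbb R}\psi_j(u,t)\,dt.$$
We discard the indices with $\psi_j\equiv0$. Set $I_j=[lh_i,(l+2)h_i]$ and $Q_j=\operatorname{supp}\phi_j\times I_j\subset K_i'$. The compact sets $Q_j$ are locally finite in $\Omega$, and $\sum_j\psi_j=\frac12\partial_tY$ on $\Omega$.

Choose pairwise distinct numbers $t_j\in\operatorname{int}I_j$. By Sard's theorem, choose a regular value $a_j$, with $|a_j|\le1$, of the map $\nabla\log\phi_j$ on $V_j=\{\phi_j>0\}$. Put
$$\theta_j(u)=\Lambda_j^{-1}\exp(-\langle a_j,u\rangle)\,\phi_j(u),$$
where $\Lambda_j$ is so large that:

- $\Lambda_j\exp\langle a_j,u\rangle\ge M$ on $V_j$;
- the interval $[t_j,t_j+\max\theta_j]$ lies in $\operatorname{int}I_j$ and contains none of the finitely many $t_{j'}$ with $j'\ne j$ and $Q_{j'}\cap Q_j\ne\emptyset$.

The compact lenses
$$L_j=\{(u,t):u\in\overline{V_j},\ t_j\le t\le t_j+\theta_j(u)\}\subset Q_j$$
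are then pairwise disjoint. Define
$$q_j(u,t)=\min\big\{\Lambda_j\exp\langle a_j,u\rangle\,(t-t_j)_+,\ \phi_j(u)\big\},\qquad p_j(u,t)=q_j(u,t)-\int_{-\infty}^t\psi_j(u,\sigma)\,d\sigma.$$
The function $p_j$ vanishes outside $Q_j$ and is smooth outside $\partial L_j$. We set
$$\tilde Y=Y+\sum_jp_j,\qquad\tilde\Omega=\Omega\setminus\bigcup_j\partial L_j.$$

*Verification of (a).* The functions $\phi_j$ and $\int_{-\infty}^t\psi_j$, and their Hessians in $u$, are bounded by $C_ih_i$. Here $C_i>0$ depends only on $\chi_i\partial_tY$. In particular $|p_j|\le C_ih_i$.

Fix $t$, and let $E(u)$ be the first entry of the minimum defining $q_j$. Its Hessian has norm at most $E(u)$. On $\{E<2C_ih_i\}$ both entries therefore have Hessians of norm at most $2C_ih_i$, while on $\{E>C_ih_i\}$ we have $q_j=\phi_j$. These two open sets cover $\mathbb R^{n-1}$. Hence $q_j-C_ih_i|u|^2$ is concave in $u$, and so is $p_j-2C_ih_i|u|^2$.

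Now $p_j(\cdot,t)$ is supported in the projection of $K_i$, and the Hessian of $\kappa$ is positive definite. It follows that $p_j-C_i'h_i\kappa$ is concave in $u$, for a constant $C_i'$ depending only on $C_i$ and $K_i$. For given $i$ and $t$, at most three of the intervals $I_{(i,l)}$ contain $t$. We fix $h_i$ so that
$$3C_ih_i\le2^{-i}\min_{K_i'}e,\qquad3C_i'h_i\le2^{-i}\gamma.$$
Summation gives the first two assertions of (a). The first one also shows that $\tilde Y$ is continuous at the points outside $\Omega$.

Each $q_j$ is nondecreasing in $t$. Moreover, an increment of the monotone function $Y(u,\cdot)$ is at least the integral of its derivative. Thus $Y/2+\sum_{j\in J}p_j$ is nondecreasing in $t$ for every finite set $J$. Passing to the pointwise limit proves the third assertion.

*Verification of (b) and (c).* At points of $\Omega$ outside the lenses we have $\partial_t\tilde Y=\frac12\partial_tY$. In the interior of $L_j$ we have $\partial_t\tilde Y=\frac12\partial_tY+\Lambda_j\exp\langle a_j,u\rangle$. This proves (b).

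The boundary of $L_j$ consists of $\overline{V_j}\times\{t_j\}$ and the graph of $\tau=t_j+\theta_j$ over $V_j$, and $\tilde Y-q_j$ is smooth near $L_j$. On the first set, $\partial_t^-\tilde Y=\frac12\partial_tY$, and $\partial_t^+\tilde Y$ exceeds this number by $0$ or by $\Lambda_j\exp\langle a_j,u\rangle$. So it is a floor. On the second set $q_j=\phi_j$. The critical points of $\tau$ are the solutions of $\nabla\log\phi_j=a_j$, which are isolated. So it is a roof. $\square$

**Theorem 11.** *Let $n\ge2$, let $N\subset\mathbb R^n$ satisfy $\mathcal H^2(N)=0$, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\searrow0$. There is an $\omega$-continuous strictly quasiconvex function $f:\mathbb R^n\to\mathbb R$ such that*
$$\partial_Ff(x)\subset\{0\}\quad\text{for all }x\in N.$$

**Proof** *Step 1: the iteration.* Choose a decreasing sequence $\delta_k\in\,]0,4^{-k}]$, $k\ge0$, with $\omega(r)\ge2^{k+1}r$ on $[0,\delta_k]$. Start from $Y_0(u,t)=t-\kappa(u)$ and $\Omega_0=\mathbb R^n$.

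Given $(Y_k,\Omega_k)$, choose a continuous function $e_k$ with $0\le e_k\le\delta_k$ and $\{e_k>0\}=\Omega_k$. For $k\ge1$ we require
$$e_k\le e_{k-1}/2,\qquad e_k\le\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega_k)^2.\tag{6}$$
We also take $e_k$ so small that the following holds. For every function $Y$ with $|Y-Y_k|\le2e_k$ and every $(u,t)\in\Omega_k$, there is $r\in\,]0,2^{-k}]$ such that
$$\left|\frac{Y(u,t\pm r)-Y(u,t)}{\pm r}-\partial_tY_k(u,t)\right|\le2^{-k}.\tag{7}$$
To arrange this, cover $\Omega_k$ by compact sets $K_i$ with locally finite thickenings $K_i'$, as in the proof of Lemma 10. Take $r_i\le2^{-k}$ so small that the difference quotients of $Y_k$ with steps $\pm r_i$ are within $2^{-k-1}$ of $\partial_tY_k$ on $K_i$. It then suffices that $e_k\le2^{-k-3}r_i$ on $K_i'$.

Apply Lemma 10 with $e=e_k$, $\gamma=2^{-k-2}$ and $M=k+1$ to obtain $(Y_{k+1},\Omega_{k+1})$. The functions $Y_k$ converge uniformly to a continuous function $Y$, and $|Y-Y_k|\le2e_k$ for all $k$.

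*Step 2: the function $F$.* By Lemma 10(a), $Y+\kappa/2$ is concave in $u$, so $Y$ is strictly concave in $u$. Being concave and at bounded distance from $-|u|$, each $Y(\cdot,t)$ is $1$-Lipschitz. Also, $Y_k-2^{-k}t$ is nondecreasing in $t$, whence
$$Y(u,t')-Y(u,t)\ge2^{-k}(t'-t)-4\delta_k\qquad(t'>t,\ k\ge0).\tag{8}$$
Since $2^k\delta_k\to0$, each $Y(u,\cdot)$ is an increasing bijection. Lemma 7 gives a continuous strictly quasiconvex function $F$, and $|F(u,s)-s-\kappa(u)|\le2$.

For $r=|x-x'|$, inequality (8) yields
$$|F(x)-F(x')|\le2^k(2r+4\delta_k).$$
If $k\ge1$ and $\delta_k\le r\le\delta_{k-1}$, this is at most $6\omega(r)$. If $\delta_0\le r\le1$, the choice $k=0$ gives the bound $6r\le6\omega(r)/\omega(1)$. Thus $F$ is $\omega$-continuous.

*Step 3: translation and change of values.* For each roof, from any stage, consider the crease
$$\Gamma=\{(u,c(u)):u\in V\},\qquad c(u)=Y(u,\tau(u)).$$
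Later stages do not change the values on the roof, so $c$ is smooth. We have $F(u,c(u))=\tau(u)$. Let $\Sigma$ be the countable set of all points $(u,c(u))$, on all creases, at which $\nabla\tau(u)=0$.

We claim that there is $v\in\mathbb R^n$ such that
$$(N+v)\cap\Sigma=\emptyset,\qquad\mathcal H^1((N+v)\cap\Gamma)=0\quad\text{for every crease }\Gamma.\tag{9}$$
The set $\Sigma-N$ is Lebesgue null. By Fubini's theorem we can fix $v'\in\mathbb R^{n-1}$ so that the first condition holds for $v=(v',v_n)$ and almost every $v_n$. By Eilenberg's inequality [10, 2.10.25], almost every level set of a locally Lipschitz real function meets a given $\mathcal H^2$-null set in an $\mathcal H^1$-null set. Apply this to the function $s-c(u)$ on $V\times\mathbb R$ and the set $N+(v',0)$. It follows that the second condition also holds for almost every $v_n$.

Let $S\subset\mathbb R$ consist of the $t$-coordinates of all floors together with all the sets $F((N+v)\cap\Gamma)$. The restriction of $F$ to each crease is locally Lipschitz, so $S$ is null by (9). Take $g$ from Lemma 9 and put $f_0=g\circ F$. This function is strictly quasiconvex and $\omega$-continuous. Lemma 7(ii), applied to $Y(u,g^{-1}(t))$, shows that every nonzero subgradient $(a,b)$ of $f_0$ has $b>0$.

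*Step 4: the subgradients.* Let $x=(u,s)\in N+v$ and $t=F(x)$. Suppose that $(a,b)\in\partial_Ff_0(x)$ with $b>0$. By Lemma 10(c) there are three cases.

*Case 1: $(u,t)$ belongs to every $\Omega_k$.* Put $m_k=\partial_tY_k(u,t)$. For each $k$, either $m_{k+1}=m_k/2$ or $m_{k+1}\ge k+1$. So $(m_k)$ is unbounded or tends to zero.

If it is unbounded, (7) gives a sequence $r\searrow0$ along which $\eta=Y(u,t+r)-s\to0$ and $r/\eta\to0$. Since $f_0(u,s+\eta)\le f_0(x)+2r$, we obtain $b\le0$, a contradiction.

If $m_k\to0$, then (7) gives a sequence $r\searrow0$ along which $\eta=s-Y(u,t-r)$ is positive and $o(r)$. Since $f_0(u,s-\eta)\le f_0(x)-r$, there is no subgradient at $x$.

*Case 2: $(u,t)$ lies on a floor contained in $\Omega_k\setminus\Omega_{k+1}$.* By (6), $Y$ and $Y_{k+1}$ have the same one-sided derivatives at $(u,t)$. Hence $F(u,\cdot)$ has finite left and right derivatives $d_-\ge d_+>0$ at $s$. As $t\in S$, the function $f_0(u,\cdot)$ has upper left Dini derivative $2d_-$ and lower right Dini derivative $d_+$ at $s$. The subgradient inequality forces $2d_-\le b\le d_+$, a contradiction.

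*Case 3: $(u,t)$ lies on a roof.* Then $x$ lies on the corresponding crease $\Gamma$, so $t\in S$. Moreover $\nabla\tau(u)\ne0$ by (9). There is therefore a smooth curve $\xi$ in $\Gamma$, defined near $t$, with $\xi(t)=x$ and $F(\xi(\sigma))=\sigma$. Since $f_0\circ\xi=g$, the number $\langle(a,b),\xi'(t)\rangle$ belongs to $\partial_Fg(t)$. This contradicts Lemma 9.

Thus $\partial_Ff_0\subset\{0\}$ on $N+v$, and $f=f_0(\cdot+v)$ is the required function. $\square$

We can now say exactly when the word "variationally" can be removed from the semistrict case of Proposition 2.

**Corollary 12.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $\omega$ be a modulus. The following are equivalent:*

*(i) every $\omega$-continuous semistrictly quasiconvex function on $X$ has a semistrictly quasimonotone Fréchet subdifferential;*

*(ii) every line is regular for every $\omega$-continuous quasiconvex function on $X$;*

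*(iii) $X$ is Asplund and $\omega(r)=O(r)$.*

*If $X=\mathbb R^n$ and (iii) fails, there is an $\omega$-continuous strictly quasiconvex function whose Fréchet subdifferential is neither semistrictly nor strictly quasimonotone.*

**Proof** Theorem 5(ii) gives (iii)$\Rightarrow$(ii). Lemma 4 gives (ii)$\Rightarrow$(i), quasimonotonicity being a consequence of (1).

Let $f$ be the function constructed in Theorem 8, or the one constructed in Theorem 11 for $N=\{0\}\times\mathbb R$. In both cases $f$ is strictly increasing in $s$, has no nonzero subgradient on $\{0\}\times\mathbb R$, and satisfies $\liminf_{|s|\to\infty}f(0,s)/s\ge1/2$. Put
$$h(u,s)=\max\{f(u,s),\ (s+\kappa(u))/4\}.$$
This function is $\omega$-continuous and quasiconvex, and it has no local minimizers. Hence it is semistrictly quasiconvex. In the setting of Theorem 11 it is strictly quasiconvex, as a maximum of two strictly quasiconvex functions.

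For very negative $s_1$, the function $h$ has Fréchet derivative $(0,1/4)$ at $x_1=(0,s_1)$. For all large $s$, it coincides with $f$ near $(0,s)$. Therefore (2) fails for $x_2=(0,s_2)$ with $s_2$ large, and (3) fails on the segment $[\frac{x_1+x_2}2,x_2]$.

This proves the last assertion and shows that (i) forces $X$ to be Asplund. Finally, suppose $\omega(r)/r\to\infty$. Take the planar function $h$ and a linear surjection $P:X\to\mathbb R^2$ with $\|P\|\le1$. Lifting $x_1,x_2$ by a linear right inverse of $P$ shows that $h\circ P$ violates (i). $\square$

Our last result describes how large the family of exceptional lines can be.

**Corollary 13.** *Let $\omega$ be a modulus with $\omega(r)/r\to\infty$.*

*(i) A set $E\subset\mathbb R$ is Lebesgue null if, and only if, there is an $\omega$-continuous strictly quasiconvex function on $\mathbb R^2$ for which none of the lines $\{u\}\times\mathbb R$, $u\in E$, is regular.*

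*(ii) For each $n\ge2$ there is an $\omega$-continuous strictly quasiconvex function on $\mathbb R^n$ whose Fréchet subdifferential violates (3) for a residual set of pairs $(x_1,x_2)$.*

**Proof** (i) Combine Theorem 6 with Theorem 11 for $N=E\times\mathbb R$.

(ii) The union of all segments with rational endpoints is contained in a $G_\delta$ set $N$ with $\mathcal H^2(N)=0$. The pairs $(x_1,x_2)$ with $[x_1,x_2]\subset N$ form a dense $G_\delta$ set. Apply Theorem 11. $\square$

**Remark 14.** For no $n\ge2$ can the hypothesis $\mathcal H^2(N)=0$ of Theorem 11 be weakened to "$N$ has Hausdorff dimension two". There is a compact set $E\subset\mathbb R^{n-1}$ of Hausdorff dimension one that contains a point of differentiability of every real Lipschitz function on $\mathbb R^{n-1}$ ([9] for $n\ge3$, an interval for $n=2$). Let $E'$ be the union of its images under rational dilations and translations. For a continuous strictly quasiconvex $f$, one of the open sets $U$ in the proof of Theorem 6 is nonempty, possibly after reversing the vertical direction. The corresponding function $m$ is differentiable at some point of $U\cap E'$. By (4), every such $f$ has a nonzero Fréchet subgradient somewhere on $E'\times\mathbb R$, a fixed set of Hausdorff dimension two.
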